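# THE HADWIGER NUMBER GOVERNS BILEVEL OPTIMIZATION WITH GRAPH-CUT LOWER LEVELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In segmentation and circuit partitioning, a few continuous parameters are tuned against the response of a large minimum-cut problem. First-order methods find stationary points of such bilevel problems. We ask when a global optimum is within reach, and show that the answer is governed by the Hadwiger number $h$ of the lower-level graph, the order of its largest clique minor. On every graph with $d$ vertices, the worst-case number of lower-level solution sets under $p$ affine parameters lies between $2^{\lfloor h/2\rfloor}$ and $2^{p\,\mathrm{poly}(h)\log^6d}$. For fixed $p$, the discontinuous optimistic objective can therefore be minimized exactly in quasi-polynomial time on every graph class that excludes a minor. Polynomially large clique minors make the problem NP-hard with one parameter. In particular, the 4-neighbor pixel grid admits a quasi-polynomial algorithm, while the 8-neighbor grid is NP-hard. The main tool determines a minimum cut in any minor-free graph, with arbitrary real capacities, in polylogarithmically many rounds of linear comparisons.

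## 1 INTRODUCTION

In bilevel optimization (BLO), an upper-level (UL) decision is judged by the lower-level (LL) optimum it induces. We consider

$$\min_{x\in\mathcal X}\ \phi(x):=\min_{y\in\mathcal Y^\star(x)}f(x,y),\qquad \mathcal Y^\star(x):=\arg\min_{y\in\{0,1\}^d}g(x,y),\tag{1}$$

where $\mathcal X\subset\mathbb R^p$ and $g(x,\cdot)$ is a graph-cut energy. The BiGAP method (Anonymous, 2027) treats submodular lower levels through the penalty

$$p_\gamma(x):=\min_y\{f(x,y)+\gamma g(x,y)\}-\gamma\min_y g(x,y).$$

It finds an $\varepsilon$-stationary point of a smoothing of $p_\gamma$ with $\mathcal O(\varepsilon^{-4})$ submodular minimizations. Both of its experiments use graph cuts with $p\le3$, and their purpose is to make $\phi$ small.

Three obstacles stand between that guarantee and that purpose. The first is **T1) uninformative stationarity:** if $f$ is a Hamming loss, then $\phi$ is piecewise constant and almost every point is stationary. One could instead list all LL responses, but this meets **T2) exponential response counts:** one parameter can already expose exponentially many minimum cuts (Carstensen, 1983). Planar duality turns two-terminal cuts into paths, for which better bounds are known, but it leaves **T3) many terminals:** unary terms make every vertex a source or a sink, so an optimal cut has many interacting contours. We therefore ask:

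**(Q)** *On which graphs can (1) be solved to global optimality?*

Our contributions are:

**C1) A bound for every graph.** Section 2 shows that the logarithm of the worst-case response count is determined by the Hadwiger number, up to a polynomial and a polylogarithmic factor.

**C2) Exact global optimization.** Section 3 minimizes $\phi$ and $p_\gamma$ in quasi-polynomial time whenever a minor is excluded.

**C3) Hardness.** Section 3 also shows that large clique minors make one UL variable NP-hard.

**C4) Coupled constraints.** Section 4 minimizes the constrained penalty globally under exact duality, with no conditioning assumption.

**Related work.** Table 1 lists earlier response bounds. Kolmogorov et al. (2007) enumerate parametric cuts for vision problems. The closest quasi-polynomial bounds concern shortest paths, and hence two-terminal planar cuts (Gusfield, 1980; Gajjar & Radhakrishnan, 2019). For general minor-free graphs, the best bound we know in the literature is $2^{\mathcal O(\sqrt d)}$, from recursion on separators.

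Mulmuley (1999) showed that shallow parallel computation limits parametric complexity, and we use this principle. Parallel flow algorithms are known for planar graphs with prescribed demands or few terminal faces (Miller & Naor, 1995), for planar graphs with polynomially bounded capacities (Sankowski, 2018), and for one-crossing-minor-free graphs (Eppstein & Vazirani, 2021). These do not cover the apices and vortices of general minor-free graphs.

Our lower bound adapts known ideas: digit extraction (Carstensen, 1983; Mulmuley, 1999) and circuit simulation by cuts (Goldschlager et al., 1982). Sugishita & Carvalho (2025) prove one-variable hardness for linear BLO. The upper bound is our main result.

| LL graph | Parameters | Responses | Source |
|---|---|---|---|
| Any | One, monotone unary terms | $\mathcal O(d)$ | Gallo et al. (1989) |
| Any | One | Exponential in the worst case | Carstensen (1983) |
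| Bounded treewidth | One | Polynomial | Fernández-Baca & Slutzki (1994) |
| Planar | One | Can be $d^{\Omega(\log d)}$ | Gajjar & Radhakrishnan (2019) |
| **Hadwiger number $h$** | **Any $p$** | **$2^{\lfloor h/2\rfloor}$ to $2^{p\,\mathrm{poly}(h)\log^6d}$** | **Theorem 1** |

Table 1: Bounds on the number of LL responses.

**Notation.** The graph $G$ has $d\ge2$ vertices and Hadwiger number $h$. Logarithms are binary, $C$ is an absolute constant, and $\ell$ is the input length. We identify a labeling with the set of its ones.

## 2 COUNTING LOWER-LEVEL RESPONSES

### 2.1 The two-sided bound

A *cut energy* on $G$, with coefficients $\omega=(b,c)$, is

$$E_\omega(y):=\sum_vb_vy_v+\sum_{uv\in G}c_{uv}|y_u-y_v|,\qquad c\ge0.$$

Up to a constant, these are exactly the pairwise submodular functions on $G$. They include directed $s$–$t$ cuts.

**Definition 1.** $N_p(G)$ is the largest number of distinct sets $\arg\min_yE_{\omega(x)}(y)$, where $\omega(\cdot)$ is an affine map on $\mathbb R^p$ and $x$ ranges over the points with nonnegative edge weights.

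**Theorem 1 (Response complexity).** *For every graph $G$ and every $p\ge1$,*

$$2^{\lfloor h/2\rfloor}\le N_1(G)\le N_p(G)\le2^{Cph^C\log^6d}.$$

The proof is in Appendices A.1 and A.3. Thus a family of graphs has quasi-polynomially many responses if and only if its Hadwiger numbers are polylogarithmic. By the planar row of Table 1, no polynomial upper bound holds even for $h=4$.

### 2.2 Comparison schemes

A *comparison scheme* works in rounds. In each round it chooses linear forms in $\omega$, depending on earlier answers, and learns their signs. At the end it names a linear form whose value at $\omega$ is the answer. All other computation is free, since we use schemes only for counting.

**Theorem 2 (Few rounds suffice).** *Some comparison scheme finds $\min_yE_\omega(y)$ in $\mathrm{poly}(h)\log^4d$ rounds, with $2^{\mathrm{poly}(h)\log^2d}$ signs per round.*

The proof has three parts. Appendix B optimizes over regions of bounded topology on a surface. These regions may overlap themselves, which makes their parts interchangeable. Appendix C uses them to neutralize the unary terms, halving the number of relevant terminals in each phase. This resolves **T3**. Appendix D handles vortices and apices, and applies the graph minor structure theorem.

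## 3 EXACT GLOBAL OPTIMIZATION

**Assumption 1.** *$\mathcal X$ is a nonempty polytope, and*

$$g(x,y)=E_{\omega(x)}(y),\qquad f(x,y)+\beta g(x,y)=f_0(x)+E_{\omega'(x)}(y).$$

*Here $\beta\ge0$, $f_0$ is convex quadratic, and $\omega,\omega'$ are affine maps giving cut energies on $G$ throughout $\mathcal X$. All data are rational.*

This is the affine graph-cut case of BiGAP's relative submodularity. Terms of $g$ that do not depend on $y$ may be dropped.

The algorithm is an outer approximation in the style of Eisner & Severance (1976). It needs no embedding or decomposition of $G$. Define the polytope

$$\Theta:=\{(u,u',\alpha):0\le\alpha\le1,\ u\in(1-\alpha)\mathcal X,\ u'\in\alpha\mathcal X\}.$$

For $\theta=((1-\alpha)x,\alpha x',\alpha)$ put $E_\theta:=(1-\alpha)E_{\omega(x)}+\alpha E_{\omega'(x')}$. This is affine in $\theta$.

**Algorithm 1** (Response enumeration).

1. Set $L:=\{0\}$.
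2. List the vertices $(\theta,t)$ of $\{(\theta,t):\theta\in\Theta,\ t\le E_\theta(y)\ \forall y\in L\}$.
3. At each vertex, find the least minimizer $y$ of $E_\theta$ by one minimum cut. Add $y$ to $L$ if $E_\theta(y)<t$. If $L$ grew, return to step 2.
4. For each $y\in L$, minimize $f(x,y)$ over $\{x\in\mathcal X:g(x,y)\le g(x,y')\ \forall y'\in L\}$. Return the best pair.

**Theorem 3 (Global optimum).** *Under Assumption 1, Algorithm 1 solves (1) exactly in time $\ell^{\mathcal O(p)}2^{\mathcal O(p^2h^C\log^6d)}$. A global minimizer of $p_\gamma$, for any given $\gamma\ge\beta$, can be found within the same bound.*

**Theorem 4 (Hardness).** *Given a CNF formula with $m$ variables and $m'$ clauses, and a $K_{3m+m'}$ minor in $G$, one can build in polynomial time an instance of Assumption 1 on $G$ with $p=1$. Its UL cost is modular and independent of $x$. Its optimum is $0$ if the formula is satisfiable and at least $1$ otherwise.*

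**Corollary 1.** *For fixed $p$, problem (1) under Assumption 1 is solvable in quasi-polynomial time on every proper minor-closed class, and in particular on 4-neighbor grids. For $p=1$ it is NP-hard on 8-neighbor grids and on two-layer grids.*

The proofs are in Appendices A.2 and A.3.

## 4 EXTENSION: COUPLED LL CONSTRAINTS

Now restrict both minima in $p_\gamma$ by $m$ constraints $r_j(x,y):=a_j(x)+E_{\omega_j}(y)\le0$. Each $a_j$ is affine, and each $E_{\omega_j}$ is a fixed cut energy on $G$. BiGAP assumes exact duality and a conditioning property that excludes kinks of the value functions. We keep only the first assumption.

**Corollary 2.** *Let Assumption 1 hold, fix $p$ and $m$, and let $\gamma\ge\beta$ and $M$ be given. Suppose that, for all $x\in\mathcal X$ and $F\in\{g,f+\gamma g\}$, the constrained minimum of $F(x,\cdot)$ equals*

$$\max_{\nu\in[0,M]^m}\min_y\{F(x,y)+\nu^\top r(x,y)\}.$$

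*Then a real algebraic global minimizer of $p_\gamma$ can be found in time $\mathrm{poly}(\ell)\,2^{\mathcal O(h^C\log^6d)}$.*

The proof is in Appendix A.4.

## 5 CONCLUSIONS AND FUTURE WORK

Clique minors are the only obstruction to a quasi-polynomial number of graph-cut responses. Our exponents are large, and we make no claim about practical running time. For fixed $h\ge4$, the correct power of $\log d$ in Theorem 1 lies between two and six. It also remains open whether (1) has a polynomial algorithm on planar graphs for fixed $p$. Such an algorithm could not list all responses.

## REFERENCES

- Anonymous. Bilevel optimization with discrete submodular lower levels. ICLR submission, 2027.
- S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.
- P. Carstensen. Complexity of some parametric integer and network programming problems. *Math. Program.*, 1983.
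- R. Diestel, K. Kawarabayashi, T. Müller, P. Wollan. On the excluded minor structure theorem for graphs of large tree-width. *JCTB*, 2012.
- M. Eisner, D. Severance. Mathematical techniques for efficient record segmentation in large shared databases. *JACM*, 1976.
- D. Eppstein. Dynamic generators of topologically embedded graphs. *SODA*, 2003.
- D. Eppstein, V. Vazirani. NC algorithms for computing a perfect matching and a maximum flow in one-crossing-minor-free graphs. *SICOMP*, 2021.
- D. Fernández-Baca, G. Slutzki. Parametric problems on graphs of bounded tree-width. *J. Algorithms*, 1994.
- K. Gajjar, J. Radhakrishnan. Parametric shortest paths in planar graphs. *FOCS*, 2019.
- G. Gallo, M. Grigoriadis, R. Tarjan. A fast parametric maximum flow algorithm and applications. *SICOMP*, 1989.
- L. Goldschlager, R. Shaw, J. Staples. The maximum flow problem is log space complete for P. *TCS*, 1982.
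- M. Gorsky, M. Seweryn, S. Wiederrecht. Polynomial bounds for the graph minor structure theorem. arXiv:2504.02532, 2025a.
- M. Gorsky, G. Stamoulis, D. Thilikos, S. Wiederrecht. Catching rats in $H$-minor-free graphs. arXiv:2506.22857, 2025b.
- D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, Berkeley, 1980.
- K. Kawarabayashi, R. Thomas, P. Wollan. Quickly excluding a non-planar graph. arXiv, 2020.
- V. Kolmogorov, Y. Boykov, C. Rother. Applications of parametric maxflow in computer vision. *ICCV*, 2007.
- V. Kolmogorov, R. Zabih. What energy functions can be minimized via graph cuts? *TPAMI*, 2004.
- G. Miller, J. Naor. Flow in planar graphs with multiple sources and sinks. *SICOMP*, 1995.
- K. Mulmuley. Lower bounds in a parallel model without bit operations. *SICOMP*, 1999.
- N. Robertson, P. Seymour. Graph minors XVI. Excluding a non-planar graph. *JCTB*, 2003.
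- P. Sankowski. NC algorithms for weighted planar perfect matching and related problems. *ICALP*, 2018.
- N. Sugishita, M. Carvalho. Complexity of bilevel linear programming with a single upper-level variable. arXiv, 2025.

## A PROOFS FOR SECTIONS 2–4, GIVEN THEOREM 2

### A.1 Upper bound in Theorem 1

Add to the scheme a round that asks for the signs of all $c_e$. The vectors $\omega$ with a given sequence of answers are described by linear equations and strict inequalities. They therefore form a relatively open convex set.

On this set, each gap $E_\omega(y)-\min E_\omega$ is linear and nonnegative, so it vanishes everywhere or nowhere. Hence the answers determine the set of minimizers.

Any $Q$ affine functions on $\mathbb R^p$ have at most $(2Q+1)^p$ sign vectors. With $\rho$ rounds there are at most $(2Q+1)^{p\rho}$ answer sequences. Theorem 2 gives the bound. ∎

### A.2 Proof of Theorem 3

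Each added label is the least element of a solution set, so $|L|\le N_{2p+1}(G)+1$.

The polyhedron in step 2 contains the hypograph of the concave function $\min_yE_\theta(y)$. At termination its vertices lie in that hypograph, so the two coincide. Thus $L$ contains a minimizer of every $E_\theta$. In particular, for each $x$, it contains minimizers of $g(x,\cdot)$ and of every $f(x,\cdot)+\gamma g(x,\cdot)$ with $\gamma\ge\beta$.

For fixed $x$ and large $\gamma$, the latter minimizers are optimistic responses. Also, the region in step 4 equals $\{x:y\in\mathcal Y^\star(x)\}$. So step 4 solves (1). Similarly,

$$\min_xp_\gamma(x)=\min_{y\in L}\min_x\Big[f(x,y)+\gamma\max_{y'\in L}\big(g(x,y)-g(x,y')\big)\Big].$$

All inner problems are convex quadratic programs. Brute-force vertex enumeration gives total time $(\ell|L|)^{\mathcal O(p)}$. ∎

### A.3 Lower bound in Theorem 1, Theorem 4, and Corollary 1

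Order binary gates $z_1,z_2,\dots$, and give gate $k$ an affine form $a_k(x,z_1,\dots,z_{k-1})$ with nonnegative $z$-coefficients. Suppose $|a_k|\le W$ throughout, with $W\ge1$. Put $\epsilon:=1/(16W)$ and

$$g(x,z):=-\sum_k\epsilon^kz_ka_k.$$

This function is pairwise submodular. Flipping $z_k$ changes term $k$ by $\epsilon^k|a_k|$ and all later terms together by at most $\epsilon^k/4$. So every minimizer has $z_k=\mathbf 1[a_k>0]$ whenever $|a_k|\ge1/2$.

Take $x\in[0,2^m]$ and gates $y_1,\bar y_1,\dots,y_m,\bar y_m$. The forms of $y_i$ and $\bar y_i$ are

$$x+\sum_{j<i}2^{m-j}(\bar y_j-1)-2^{m-i}\qquad\text{and}\qquad-x+\sum_{j<i}2^{m-j}y_j+2^{m-i}.$$

At $x=a+\frac12$ with integer $0\le a<2^m$, induction shows that $y$ is the binary expansion of $a$ and $\bar y=\mathbf 1-y$. This gives $2^m$ responses on $K_{2m}$.

For Theorem 4, append a conflict gate with form $y_i+\bar y_i-\frac32$ for each variable. For each clause, append a gate whose form is the sum of its literal gates minus $\frac12$. These forms always have absolute value at least $1/2$. Let $f$ count the conflict gates equal to $1$ and the clause gates equal to $0$. A response with $f=0$ gives a consistent partial assignment satisfying every clause. Conversely, each satisfying assignment is produced by some $x$.

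To transfer either construction to a clique minor of $G$, put large weights inside the branch sets. Place each unary term on one vertex of its branch set and each pair term on one connecting edge. Set the remaining coefficients to zero.

The $m\times m\times2$ grid has a $K_m$ minor: branch set $i$ is row $i$ of one layer together with column $i$ of the other. The 8-neighbor $m\times m$ grid also has one: take the $m$ trajectories of odd–even transposition sort on a reversed list, one row per step. With Theorem 3, this proves Corollary 1. ∎

### A.4 Proof of Corollary 2

Up to terms independent of $y$, both Lagrangians are cut energies affine in $(x,\nu)$. Steps 1–3 of Algorithm 1 on $\mathcal X\times[0,M]^m$ give lists of at most $N_{p+m}(G)+1$ labels that represent both dual functions exactly.

The continuous function $p_\gamma$ is then defined by a first-order formula with $\mathcal O(p+m)$ real variables and $\mathcal O(N_{p+m}(G)+\ell)$ quadratic inequalities. With a fixed number of variables, quantifier elimination and the computation of a minimizer take polynomial time (Basu et al., 2006, Chapter 14). ∎

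## B OPTIMIZING OVER SELF-OVERLAPPING REGIONS

From now on, all finite weights are known linear forms in the input. Infinite weights are symbols whose positions are known.

### B.1 Patches

A *complex* is a finite set of triangles with some pairs of sides glued. Each side is glued at most once, and only to another triangle. A complex is a compact surface.

A glued pair is an *edge*, and the other sides are *free*. Corners are identified only as the gluings require, and the resulting classes are *vertices*. A vertex on no free side is *interior*. The *adjacency graph* joins triangles across edges, and connectivity refers to this graph. A subset of triangles is regarded as a complex with the gluings it inherits.

A *patch over* a complex $\Delta$ is a complex $P$ with a map $\pi$ that takes triangles onto triangles of $\Delta$ and gluings to gluings. It may contain several copies of one triangle.

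Put $\operatorname{rk}P:=\dim H_1(P;\mathbb F_2)$. The surface $P$ deformation retracts to the cell complex $P^*$ formed by its adjacency graph and one 2-cell per interior vertex. Hence

$$\chi(P)=\#\text{triangles}-\#\text{edges}+\#\text{interior vertices}.$$

If $P$ is connected and has a free side, then $\operatorname{rk}P=1-\chi(P)$. A *hole* of $Y\subseteq P$ is a component of $P\setminus Y$ containing no free side of $P$.

**Lemma 1.** $\operatorname{rk}Y\le\operatorname{rk}P+\#\{\text{holes of }Y\}$.

*Proof.* The exact sequence of the pair gives $\operatorname{rk}Y\le\operatorname{rk}P+\dim H_2(P^*,Y^*)$. A relative 2-cycle is a set $W$ of interior vertices, each a corner of some triangle outside $Y$. Every edge of a triangle outside $Y$ has both or neither of its ends in $W$. So such a triangle has all or none of its corners in $W$. Thus $W$ is the vertex set of a union of holes. ∎

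### B.2 Cutting along few seams

Let $\Delta$ be connected with at most $n$ triangles. Fix a spanning tree $T$ of its 1-skeleton, rooted at a vertex $o$.

A *seam* of a patch is a single free side, or a sequence of consecutive free sides lying over a simple path of $T$. Its image, as a sequence of sides of $\Delta$, is determined by the path and the first side. So there are $\mathcal O(n^2)$ possible images.

For $\kappa\ge1$, call a connected patch with boundary *$\kappa$-tame* if:

- no interior vertex lies over $o$;
- capping its boundary circles gives Euler genus at most $\kappa$; and
- there are at most $\kappa+1$ *distinguished* boundary circles, and every other boundary circle is joined to one of them by an edge.

The last two conditions hold if $\operatorname{rk}P\le\kappa$, with all circles distinguished.

**Lemma 2.** *The adjacency graph of a $\kappa$-tame patch $P$ has a spanning tree $J$ and edge sets $C_e$, $e\in J$, with these properties.*

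*(a) $C_e\cap J=\{e\}$, and $C_e$ contains all edges between the components of $J-e$.*

*(b) Cutting along any $j$ sets $C_e$ creates $\mathcal O(j\kappa)$ seams.*

*(c) If $\operatorname{rk}P\le\kappa$, cutting along one $C_e$ leaves two connected patches of rank zero.*

*Proof.* We use a tree–cotree decomposition (cf. Eppstein, 2003). Collapse each boundary circle to a node. These nodes, the interior vertices, and the edges of $P$ form a graph $K$. Every cut of the adjacency graph has even degree at each node of $K$.

Each interior vertex $a$ selects an incident edge lying over the $T$-edge from $\pi(a)$ to its parent. Each undistinguished circle selects an edge to a distinguished one. The selected edges form a spanning forest $F$ of $K$, rooted at the $t\le\kappa+1$ distinguished circles. Each path to a root consists of a lifted $T$-path and at most one further edge.

A forest contains no nonempty even subgraph, so the adjacency graph has a spanning tree $J$ disjoint from $F$. By Euler's formula, the set $O$ of edges outside $F\cup J$ has size $\text{genus}+t-1\le2\kappa$. Let $C_e$ consist of $e$, $O$, and the paths in $F$ from their ends to the roots.

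The cut between the components of $J-e$ is an even subgraph of $F\cup O\cup\{e\}$. Its part in $F$ is therefore a sum modulo two of those paths. This proves (a).

A union of $j$ sets $C_e$ consists of $\mathcal O(j\kappa)$ single edges and paths toward the roots of one forest. Subdividing at ends and merging points gives $\mathcal O(j\kappa)$ segments. Each yields two seams, which proves (b).

For (c), distinguish all circles. An uncut edge of $F$ was selected by a vertex not on $C_e$, and this vertex stays interior. So in each part, the edges outside $J$ are no more numerous than the interior vertices. Hence $\chi\ge1$. ∎

### B.3 The dynamic program

Assign costs, possibly $+\infty$, to the triangles and sides of $\Delta$. Mark at most $\kappa$ triangles. A *piece* is a patch of at most $n$ triangles with a list of at most $w=\mathcal O(\kappa\log n)$ side-disjoint seams. Its cost is the total cost of its triangles and of its free sides outside the seams.

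The *type* of a piece records:

- its number of triangles, Euler characteristic, and number of components;
- the number of copies of each marked triangle; and
- the images of its seams, which seam ends coincide, and which seams lie in a common component.

There are $2^{\mathrm{poly}(\kappa)\log^2n}$ types.

**Lemma 3.** *In $\mathcal O(\log n)$ rounds of $2^{\mathrm{poly}(\kappa)\log^2n}$ signs, one can store at most one piece per type so that every finite-cost $\kappa$-tame piece with $\mathcal O(\kappa)$ seams has a stored piece of the same type and no greater cost.*

*Proof.* A *move* takes the disjoint union of two pieces, glues some pairs of seams whose images are glued in $\Delta$, concatenates some consecutive seams, and reorders the list. Costs add under a move.

Whether a move is allowed, and the resulting type, depend only on the two types. For the Euler characteristic, note that exactly two free side-ends meet at a boundary vertex. An inner vertex of a seam therefore occurs nowhere else on the seams. So the number of vertex identifications is determined by the seam lengths and the coincidences among ends.

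Start with single triangles. In each round, apply every move to every pair of stored pieces, and keep the cheapest piece seen of each type.

Now take a tame piece. A tree with $s\ge2$ nodes and degree at most three has an edge whose removal leaves parts of size at most $(2s+1)/3$. Split $J$ recursively at such edges, to depth $\mathcal O(\log n)$. To each subtree associate its component after cutting along the sets $C_e$ of its ancestors. Subdivide all seams at the ends of the cut segments.

By Lemma 2, each such component is a piece, and it arises from its two children by one move. Induction on height proves the claim. ∎

## C NEUTRALIZING THE UNARY TERMS ON A SURFACE

Let $\Delta$ be a connected complex without free sides, with $n$ triangles and Euler genus at most $\eta$. Let $R$ be a nonempty set of *root* triangles with at most $q$ components, and put $\kappa:=\eta+q$. Triangles have weights $b_v$, with $b=0$ on $R$. Edges have weights $c_e\in[0,\infty]$.

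For a patch $P$, put

$$E^\pm(P):=\pm b(P)+c(\partial P),$$

where the sums run over triangles and free sides, with multiplicity. For $R_1\subseteq R$, let $\mathrm{OPT}(R_1)$ be the minimum of $E^+(S)$ over sets $S\subseteq\Delta$ with $S\cap R=R_1$. Complementation exchanges $E^+$ and $E^-$ up to a constant, so each statement below has a mirror version.

A patch is *violated* if $E^+<0$ or $E^-<0$. The instance is *balanced* if no subset of $\Delta\setminus R$ is violated.

**Proposition 1.** *In $\mathcal O(\log^3n)$ rounds of $2^{\mathrm{poly}(\kappa)\log^2n}$ signs, one can find a balanced instance on $(\Delta,R)$ whose values $\mathrm{OPT}(R_1)$ differ from the original ones by a single known constant. Edges meeting $R$ keep their weights.*

We use two elementary facts. Let $P$ be a patch over $D$, where $D$ is $\Delta$ or a patch over it, and let $P$ have $m(v)$ copies of $v\in D$. At least $|m(u)-m(v)|$ free sides lie over each edge $uv$. Hence

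$$E^\pm(P)\ge\sum_{j\ge1}E^\pm(\{m\ge j\}).\tag{2}$$

If $H_1,\dots,H_t$ are some of the holes of $Y$, then

$$E^\pm(Y)=E^\pm(Y\cup H_1\cup\dots\cup H_t)+\sum_iE^\mp(H_i).\tag{3}$$

### C.1 Cores

Call a patch *admissible* if it is connected, avoids $R$, has at most $n$ triangles, and has rank at most $\kappa+1$. Take $o$ to be a corner of a root. Admissible patches then have boundary and are $(\kappa+1)$-tame.

**Lemma 4.** *Let $P$ be admissible and $Y\subseteq P$ connected. Each hole of $Y$ is admissible, and so is the union $\bar Y$ of $Y$ and all its holes. If no admissible subset of $P$ is violated, then no patch over $P$ is violated.*

*Proof.* Neither $\bar Y$ nor a hole of $Y$ has holes, so Lemma 1 applies. Under the hypothesis, (3) shows that no connected subset is violated. Summing over components and using (2) finishes the proof. ∎

The next lemma extends the classical persistency property of submodular minimizers to patches.

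**Lemma 5.** *Let a patch $X$ avoid $R$ and satisfy $E^+(X)\le E^+(Y)$ for all $Y\subseteq X$. If $S$ attains a finite $\mathrm{OPT}(R_1)$, then so does $S\cup\pi(X)$. Moreover, $E^+(X\cap\pi^{-1}S)=E^+(X)$.*

*Proof.* Let $m(v)$ count the copies in $X$ of $v\notin S$, and put $m=0$ on $S$. Then

$$0\ge E^+(X)-E^+(X\cap\pi^{-1}S)\ge\sum_{j\ge1}\big[E^+(S\cup\{m\ge j\})-E^+(S)\big].$$

To check the second inequality, note that the $b$-terms agree and that edges inside $S$ contribute nothing. An edge with $u,v\notin S$ contributes $c_{uv}|m(u)-m(v)|$ to the sum, and at least this much to the middle expression. An edge with $u\notin S$ and $v\in S$ contributes $-c_{uv}m(u)$ to the sum, and again at least this much to the middle.

Each summand is nonnegative by optimality, so all are zero. ∎

A *core* is a violated admissible patch none of whose proper admissible subsets is violated. It is *positive* if $E^+<0$ and *negative* if $E^-<0$.

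**Lemma 6.** *Positive cores satisfy the hypothesis of Lemma 5. The images of a positive and a negative core are disjoint.*

*Proof.* Let $X$ be a positive core, and call its triangles with a free side its *rim*. For a component $Y_i$ of $Y\subseteq X$, Lemma 4 and (3) give $E^+(Y_i)\ge E^+(\bar Y_i)$. This is nonnegative unless $\bar Y_i=X$, which requires $Y_i$ to contain the whole rim. Hence $E^+(Y)\ge E^+(X)$, with equality only if $Y$ contains the rim.

Take $R_1=\emptyset$. By Lemma 5, the rim of $X$ lies over every optimal $S$. For a negative core $X'$, the set $S\setminus\pi(X')$ is also optimal. So the image of the rim of $X$ misses $\pi(X')$. Symmetrically, the image of the rim of $X'$ misses $\pi(X)$.

Suppose the images share a triangle. Walk in $X'$ from a copy of it to the rim. The projected walk lifts to $X$, because every triangle of $X$ over $\pi(X')$ has all sides glued. Its endpoint thus lies in $\pi(X)$, a contradiction. ∎

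**Lemma 7.** *In $\mathcal O(\log^2n)$ rounds one can find cores whose images together meet the image of every violated admissible patch.*

*Proof.* Let $U$ be the union of the images found so far. We maintain that $U$ meets the image of every violated admissible patch with at most $r$ triangles. For $r=1$, take all violated non-root triangles.

To pass from $r$ to $\lceil3r/2\rceil$, run Lemma 3 for both signs, forbidding the triangles of $R\cup U$. Consider every violated admissible patch $D'$ obtained from two stored pieces by one move. For each, find a violated admissible patch $X$ over $D'$ with the fewest triangles. This is another application of Lemma 3, with host $D'$ and $o$ on its boundary. Each such $X$ is a core. Add all their images to $U$.

To verify the invariant, let $D$ be violated and admissible, avoid the old $U$, and have at most $\lceil3r/2\rceil$ triangles. Lemma 2(c), at a balanced edge of $J$, cuts $D$ into two rank-zero pieces with at most $r$ triangles each. Replace them by the stored pieces $A',B'$ of the same types, and glue as before. The result $D'$ is admissible and violated.

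The patches $A'$ and $B'$ are admissible, avoid the old $U$, and have at most $r$ triangles. By the invariant and Lemma 4, no patch over either is violated. The core found over $D'$ must therefore use a gluing along one of their seams. The two triangles of $\Delta$ under that gluing belong to $\pi(D)$. So the new $U$ meets $\pi(D)$. ∎

### C.2 Markers

A system of *markers* is a family of disjoint subsets of $\Delta\setminus R$ with two properties. Each is connected through edges of infinite weight, and their union meets the image of every violated admissible patch.

A set is *simple* if it is connected, avoids $R$, and every component of its complement meets $R$. By Lemma 1, simple sets have rank at most $\kappa$.

**Lemma 8.** *In $\mathcal O(\log n)$ rounds one can change $b$ on the markers, shifting $\mathrm{OPT}$ by a known constant, so that every violated simple set contains at least two markers.*

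*Proof.* Fix a marker $Z$ and a triangle $z\in Z$. Let $\mathcal D$ consist of the finite-energy admissible patches of rank at most $\kappa$ that avoid all other markers and contain exactly one copy of $z$. If $\mathcal D$ is empty, do nothing. Otherwise Lemma 3 computes

$$t^+:=-\min_{\mathcal D}E^+,\qquad t^-:=\min_{\mathcal D}E^-.$$

Suppose we add $t^+$ to $b_z$. Then some $D\in\mathcal D$ has $E^+(D)=0$, and no member has smaller energy. We claim that $E^+(Y)\ge0$ for all $Y\subseteq D$. It suffices to treat connected $Y$ of finite energy.

The triangles of $D$ over $Z$ form one copy $\tilde Z$, connected through infinite edges. So $\tilde Z$ lies in $Y$ or in one component of $D\setminus Y$. Add to $Y$ all holes that do not contain $\tilde Z$, and call the result $Y'$. These holes are admissible and avoid all markers, so (3) gives $E^+(Y)\ge E^+(Y')$. If $\tilde Z\subseteq Y$, then $Y'\in\mathcal D$. Otherwise $Y'$ avoids all markers and has at most one hole, so it is admissible by Lemma 1. In both cases $E^+(Y')\ge0$, which proves the claim.

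By Lemma 5, after the shift $t^+$ some optimal set contains $z$, for every feasible $R_1$. For smaller shifts, every optimal set therefore contains $z$. Symmetrically, after the shift $t^-$ some optimal set omits $z$. Hence $t^+\le t^-$.

Shift $b_z$ by the point of $[t^+,t^-]$ nearest to zero. This raises $\mathrm{OPT}$ by $\max\{t^+,0\}$ and leaves no member of $\mathcal D$ violated. Neither the shift nor the argument depends on $b$ at the other markers, so all markers can be treated at once.

Finally, a simple set of finite energy contains each marker that it meets. If it contains none, it is not violated. If it contains exactly one, it belongs to the corresponding $\mathcal D$. ∎

### C.3 Proof of Proposition 1

Initially, each non-root triangle is a marker. As in Borůvka's algorithm, each phase halves the number $m$ of markers.

**Clusters.** Apply Lemma 8 and then Lemma 7. A *positive cluster* is a component of the union of the images of the positive cores found. Define negative clusters likewise. By Lemmas 5 and 6, clusters are disjoint. Also, for each feasible $R_1$, some optimal set contains all positive clusters and avoids all negative ones. No infinite edge leaves a cluster.

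For a connected set $Z$ avoiding $R$, its *pockets* are the components of $\Delta\setminus Z$ that miss $R$. Its *hull* $\hat Z$ is the union of $Z$ and its pockets. Hulls and pockets are simple. For two clusters, either the hulls are disjoint or one hull lies in a pocket of the other cluster.

**Each cluster hull contains two markers.** By (2), a cluster $Z$ has a violated connected subset $Y$. By (3), the hull of $Y$ or one of its pockets is violated. This simple set lies in $\hat Z$, and Lemma 8 applies.

**Replacement.** Consider each cluster $Z$ whose hull is maximal. Once its label is fixed, its pockets are independent problems. For each pocket $H$, create an instance on $\Delta$ with the connected root set $\Delta\setminus H$. Keep the weights in $H$ and on the edges meeting $H$, and set the others to zero. We need its optimum only when all roots have the label of $Z$.

In the outer instance, make every edge inside $\hat Z$ infinite. Set $b=0$ on $\hat Z$ except at one triangle. There put $-c(\partial\hat Z)$ if $Z$ is positive, and $+c(\partial\hat Z)$ if it is negative. Giving $\hat Z$ the label of $Z$ then never increases the energy. So the old optimum equals the new outer optimum, plus the pocket optima, plus a known constant.

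The maximal hulls are markers for the outer instance, since a patch avoiding them avoids all clusters and keeps its energy. In a pocket instance, the cores inside the pocket are still cores and still meet every violated admissible patch. The hulls of their clusters are unchanged. We can therefore repeat the replacement there without further comparisons.

In every resulting instance, the markers are disjoint cluster hulls. So there are at most $m/2$ of them.

**Termination.** Process all instances in parallel. There are $\mathcal O(\log n)$ phases of $\mathcal O(\log^2n)$ rounds, and at most $n^{\mathcal O(\log n)}$ instances. An instance without markers has no violated simple set, so it is balanced by (3). In a balanced pocket instance, the constant labeling is optimal, so its value is known. The outermost instance is the one required. ∎

## D VORTICES, APICES, AND THE PROOF OF THEOREM 2

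### D.1 Surfaces with vortices

Let a graph $G_0$ of size $n_0\ge2$ be embedded in a surface of Euler genus $\eta\le k$. Choose $q\le k$ discs with disjoint interiors that meet $G_0$ only in disjoint sets of boundary vertices.

For a disc with boundary vertices $u_1,\dots,u_m$ in order, take sets $B_1,\dots,B_m$ of $\mathcal O(k)$ binary variables with $u_i\in B_i$. Each variable occurs in an interval of these sets. Variables other than the $u_i$ are private to the disc. A *vortex energy* is a cut energy on $G_0$ plus arbitrary tables $\psi_i(y_{B_i})$ for each disc.

**Proposition 2.** *A comparison scheme minimizes a vortex energy in $\mathrm{poly}(k)\log^3n_0$ rounds of $2^{\mathrm{poly}(k)\log^2n_0}$ signs.*

*Proof.* **Triangulation.** Add dummy variables so that $q\ge1$ and each disc has $m\ge3$. Inside each disc, draw a zero-weight cycle of roots $\rho_1,\dots,\rho_m$, and join $\rho_i$ to $u_i$ by an infinite edge. Add zero-weight edges between non-roots until all faces are discs and all degrees are at least three. Expand each non-root into a cycle of infinite edges, placing its unary term on one vertex.

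This cubic graph is the adjacency graph of a complex $\Delta$ without free sides, with $n=\mathrm{poly}(n_0,k)$ triangles. The roots of a disc surround a vertex, its *center*. Call the edges between them *spokes*, and call their third sides *outer*. By Proposition 1, we may assume that the instance is balanced.

**Labeled patches.** Let each copy of $\rho_i$ carry an assignment to $B_i$ and cost the corresponding value of $\psi_i$. Impose these rules.

- The spoke $\rho_m\rho_1$ is never glued, and its sides cost zero.
- Sides of other spokes cost $\infty$ when free. They may be glued only if the assignments agree on common variables.
- An outer side with $y_{u_i}=1$ costs $\infty$ when free. One with $y_{u_i}=0$ costs zero and is never glued.
- Non-root triangles and their free sides cost $b$ and $c$.

Seams use only sides that may be glued. Mark each $\rho_1$, let $o$ be a center, and add to the type the assignments at spokes in seams. A simple path uses at most two spokes per center. So the number of types grows by a factor $2^{\mathcal O(kqw)}$, and the proof of Lemma 3 applies unchanged.

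Call a finite-cost labeled patch *complete* if it has exactly one copy of each $\rho_1$. It then has exactly one copy of every root, and its assignments are consistent.

**Every complete patch costs at least the optimum.** Let $m(v)$ be the multiplicity of a non-root $v$, and put $m(\rho_i):=y_{u_i}$. As in (2), the cost is at least

$$\sum\psi_i+\sum_{j\ge1}E^+(\{m\ge j\}).$$

The sets with $j\ge2$ avoid the roots, so their terms are nonnegative by balance. The remaining terms are the energy of a labeling.

**The optimum is attained by a complete patch with tame components.** Choose an optimal labeling with the fewest cut edges, and let $S\subseteq\Delta$ be its set of ones. Every component of $S$ or of $\Delta\setminus S$ contains a root. Otherwise, by balance, it could be flipped at no cost, leaving fewer cut edges.

Put $A:=S\cup R$. This set has at most $q$ components, and every component of $\Delta\setminus A$ is adjacent to a root. Cut $A$ along the spokes $\rho_m\rho_1$ and attach the optimal assignments. This gives a complete patch $P$ of optimal cost. Its components have genus at most $\eta$, and the centers lie on its boundary.

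Let $M$ be a regular neighborhood of the embedded adjacency graph of $A$. Its boundary circles divide the surface into regions. The graph with these regions as nodes and the circles as edges has cycle rank at most $\eta$. So the number of circles exceeds the number of regions outside $M$ by at most $\eta+q-1$.

A region outside $M$ is of one of two kinds. It may be a face of the cubic graph, which corresponds to an interior vertex of $A$. Otherwise it contains a component of $\Delta\setminus A$, and one of its circles corresponds to a boundary circle of $A$ with an outer side. Hence at most $\eta+q-1$ boundary circles of $A$ have no outer side.

In $P$, distinguish those circles and the circles through centers. Every other circle has an outer side, so a glued spoke joins it to a center. Each component of $P$ is thus $(\eta+2q)$-tame.

Run Lemma 3, followed by $q$ more rounds to form disjoint unions. The cheapest stored complete patch has optimal cost. ∎

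### D.2 The structure theorem

A *separation* $(Y,Z)$ covers the vertices of $G$ and has no edge between $Y\setminus Z$ and $Z\setminus Y$. Its order is $|Y\cap Z|$. A *tangle of order $\tau$* designates a small side and a large side of each separation of order below $\tau$, so that no three small sides together induce all of $G$.

**Local structure theorem.** *For each $h\ge4$ there are $k$ and $\tau>3k+3$, both polynomial in $h$, with the following property. Suppose $G$ has no $K_{h+1}$ minor and has a tangle of order $\tau$. Then there is a set $A$ of at most $k$ vertices such that $G-A$ is an edge-disjoint union of graphs $G_0,G_1,G_2,\dots$, where:*

1. *$G_0$ is embedded in a surface of Euler genus at most $k$.*
2. *The other $G_i$ meet one another only in $G_0$. Each meets $G_0$ in the vertices on the boundary of its own disc. The interiors of these discs are disjoint from one another and from $G_0$.*
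3. *At most $k$ of them are vortices. These are pairwise disjoint. Each has a path decomposition $X_1,\dots,X_m$ with $u_j\in X_j$ and $|X_j\cap X_{j+1}|\le k$, where $u_1,\dots,u_m$ are its boundary vertices in order.*
4. *The rest are flaps, each with at most three vertices in $G_0$.*
5. *For $i\ge1$, the set $A\cup V(G_i)$ contains no large side of a separation whose separator includes $A$.*

This is due to Robertson & Seymour (2003, (3.1)), in the formulation of Diestel et al. (2012, Theorem 1). The polynomial bounds are due to Gorsky et al. (2025a, Theorem 1.2 and Section 15; see also 2025b, Section 4.2). They work with the tangle of a large mesh. The passage from a general tangle loses only a polynomial, by the polynomial grid theorem (see Kawarabayashi et al., 2020). Our results for fixed $h$ need only the original theorem.

### D.3 Proof of Theorem 2

We may assume $h\ge4$, and we recurse on $d$. Fixing some labels leaves a cut energy on an induced subgraph, plus a known constant.

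Suppose first that a separation $(Y,Z)$ of order below $\tau$ has $|Y\setminus Z|,|Z\setminus Y|\le3d/4$. Try all labelings of $Y\cap Z$, solve both sides in parallel, and compare the totals.

Otherwise, each separation of order below $\tau$ has exactly one side with fewer than $d/4$ vertices. These sides define a tangle, and we apply the structure theorem.

For a flap, let $B$ be its vertices in $G_0$. For a vortex bag $X_j$, let $B:=\{u_j\}\cup(X_j\cap(X_{j-1}\cup X_{j+1}))$. In either case, let $I$ be the remaining vertices of the flap or bag. Then $(I\cup B\cup A,\ V(G)\setminus I)$ is a separation of order below $\tau$. By property 5 its first side is small, so $|I|<d/4$.

Assign each term of the energy, after fixing the labels of $A$, to $G_0$ or to one flap or bag containing its variables. For all labelings of $A\cup B$, minimize over $I$ recursively. All these calls run in parallel. For each labeling of $A$, the bags yield the tables of a vortex energy.

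A flap yields a table in at most three variables. It is submodular, because partial minimization preserves submodularity. Such a table is a cut energy with one auxiliary variable (Kolmogorov & Zabih, 2004). Indeed, its quadratic coefficients are nonpositive, and a cubic coefficient $a\le0$ is handled by

$$a\,y_1y_2y_3=\min_{z\in\{0,1\}}az(y_1+y_2+y_3-2).$$

If $a>0$, complement all variables first. One round determines the case. The gadget is at most a triangle with a central vertex, so it can be drawn in the flap's disc.

For each labeling of $A$ we now have a vortex energy of size $\mathrm{poly}(d)$. Apply Proposition 2 to all of them in parallel, and compare the results.

The recursion has depth $\mathcal O(\log d)$, and each level adds $\mathrm{poly}(h)\log^3d$ rounds. Each instance creates at most $2^{\mathrm{poly}(h)}\mathrm{poly}(d)$ subinstances, so at most $2^{\mathrm{poly}(h)\log^2d}$ are active at once. This gives $\mathrm{poly}(h)\log^4d$ rounds of $2^{\mathrm{poly}(h)\log^2d}$ signs. ∎
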